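# Saturated Path Constraints in MDPs: A Complete Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard requirements on a stochastic system tend to be numerous but to come in a few recurring forms, such as "eventually visit $a$" or "follow every $a$ by a $b$". We study finite discounted MDPs with arbitrarily many requirements, each of which must hold with probability 1 and instantiates one of a fixed finite set of ω-regular templates, e.g., LTL formulas. We prove that for *every* such set, deciding whether a policy can meet the requirements and exceed a given expected reward is in P, NP-complete, PSPACE-complete, or EXPTIME-complete. Four decidable patterns in the individual templates determine the case, and the lower bounds need no rewards. The same patterns govern memory. In the first two cases, every feasible instance has ε-optimal policies with polynomially many memory states, however many constraints it has. In the other two, memory exponential in the number of constraints can be unavoidable.

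## Introduction

A policy for a Markov Decision Process (MDP) is often useless unless it respects some hard rules, whatever reward it earns. Sprauel, Kolobov, and Teichteil-Königsbuch (2014) addressed this need with Saturated Path-Constrained MDPs (SPC MDPs), which maximize discounted reward under "until" constraints that hold with probability 0 or 1. Their solver records the status of each constraint in the state, prunes the actions that endanger a constraint, and adds a little randomness to a reward-maximizing policy.

Their aim was a constraint language that is both expressive and cheap to plan with. However, recording statuses can enlarge the state space exponentially, and "until" is only one of the forms a designer may need. At the other extreme, planning for an arbitrary formula of Linear Temporal Logic (LTL) is 2EXPTIME-complete (Courcoubetis and Yannakakis 1995). That bound says little about long lists of short requirements.

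In this paper we determine the price of every ω-regular form of saturated constraint. The answer is hard to guess from a constraint's appearance. Consider a dispatcher with many clients, where $a$ says that a given client is requesting service and $b$ that it is being served. Imposing one of the following rules for each client has very different consequences:

- "The client is eventually served", $\mathsf F b$, makes planning PSPACE-complete.
- "Every request is eventually served", $\mathsf G(a\to\mathsf F b)$, makes it EXPTIME-complete.
- "Every request stays raised until it is served", $\mathsf G(a\to a\,\mathsf U\,b)$, leaves it in P.
- "In the long run, each request is served before the next", $\mathsf{FG}(a\to\mathsf X(\neg a\,\mathsf U\,b))$, makes it EXPTIME-complete. Yet no finite history affects this rule, so it has no status to record.

We make the following contributions:

- We classify all fixed finite sets of ω-regular templates. Planning is in P or complete for NP, PSPACE, or EXPTIME, according to four decidable patterns. In particular, mixing templates is never harder than using the hardest one alone.
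- We give one polynomial-time algorithm for all template sets of the first kind. Unless P = NP, no other template set admits such an algorithm.
- We prove an unconditional dichotomy between polynomial and exponential policy memory.

## Background

**Markov Decision Processes.** An MDP $M=\langle S,A,R,T,s_0,\gamma\rangle$ is finite and given explicitly, with rational data in binary and $\gamma\in[0,1)$. Policies may be randomized and history-dependent. We write $V^\pi(s_0)$ for the expected discounted reward of $\pi$. Without constraints, an optimal deterministic Markovian policy can be found in polynomial time (Puterman 1994).

An *end component* (EC) is a nonempty set of state-action pairs that is closed under taking successors and whose transitions, or *edges*, form a strongly connected graph. Under any policy, with probability 1, the pairs used infinitely often form an EC, all of whose edges are traversed infinitely often (de Alfaro 1997). Maximal ECs are computable in polynomial time. So are the states from which a target set, or a conjunction of parity conditions, can be achieved with probability 1 (Baier and Katoen 2008; Chatterjee et al. 2019).

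**ω-Regular Languages.** An ω-regular language $L\subseteq\Sigma^\omega$ is one accepted by a deterministic parity automaton. Every LTL formula defines one, whose letters are sets of propositions. Every nonempty ω-regular language contains an ultimately periodic word. The *residual* of $L$ after a finite word $u$ is $u^{-1}L=\{w:uw\in L\}$.

For nonempty finite words, write $x\equiv y$ if, for all finite words $u,v,t$ with $t$ nonempty,
$$uxvt^\omega\in L\iff uyvt^\omega\in L,\qquad u(xv)^\omega\in L\iff u(yv)^\omega\in L .$$
This is a computable congruence with finitely many classes. Replacing every factor of an infinite product by an equivalent one preserves membership in $L$ (Arnold 1985).

## SPC MDPs over Arbitrary Templates

**Definition 1 (Template Constraints).** *Fix a finite set $\mathcal L$ of ω-regular languages, called* templates. *A constraint on $M$ is a pair $(L,\ell)$, where $L\in\mathcal L$ and $\ell$ maps states to letters of $L$. A path $s_0s_1\cdots$ satisfies it if $\ell(s_0)\ell(s_1)\cdots\in L$. A policy is* valid *for constraints $(L_1,\ell_1),\dots,(L_m,\ell_m)$ if it satisfies all of them with probability 1.*

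*The problem* $\mathrm{PLAN}(\mathcal L)$ *takes $M$, the constraints, and a rational $\theta$. It asks whether some valid policy has $V^\pi(s_0)>\theta$.*

A probability-0 constraint is a probability-1 constraint for the complementary template. The original SPC MDPs therefore correspond to $\mathcal L=\{a\,\mathsf U\,b,\ \neg(a\,\mathsf U\,b)\}$. A valid policy is *ε-optimal* if no valid policy earns more than ε above it.

All constraints read the same path. They can act independently only if some of them can mark time while another is being addressed.

**Definition 2 (Patient Words).** *A word $w$* waits on *$e$ if $we\equiv w$. A set of words of a common length $n\ge1$ is* patient *if all of them wait on one word of length $n$, called its* idle word.

For $\sigma\in\{0,1\}^\omega$, let $\sigma[x,y]$ be obtained by replacing each 0 by $x$ and each 1 by $y$.

**Definition 3 (The Four Patterns).** *A patient triple $u,x,y$ for a template $L$ is*

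- *a* **toggle** *if $(uxy)^{-1}L=u^{-1}L\neq(ux)^{-1}L$;*
- *an* **alternator** *if $u(xy)^\omega\in L$, but $u\,\sigma[x,y]\notin L$ whenever $\sigma$ contains the factor $001$ infinitely often;*
- *a* **conflict** *if $ux^\omega,uy^\omega\in L$, but $u\,\sigma[x,y]\notin L$ whenever $\sigma$ has infinitely many 0s and infinitely many 1s.*

*A* **latch** *consists of patient sets $\{u\}$, $\{x_0,x_1\}$, and $\{t_0,t_1,y_0,y_1\}$, with all words of the same length, such that*
$$ux_0t_0y_0^\omega\in L,\qquad ux_1t_1y_1^\omega\in L,\qquad (ux_0)^{-1}L\neq(ux_1)^{-1}L .$$

A toggle is a bit that can be rewritten, and a latch is a bit that can be written once. An alternator is a rhythm that must be kept in the long run. A conflict is a pair of behaviors that are acceptable separately but cannot be mixed.

**Theorem 1 (Classification).** *Let $\mathcal L$ be a fixed finite set of ω-regular templates.*

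1. *If some template has a toggle or an alternator,* $\mathrm{PLAN}(\mathcal L)$ *is EXPTIME-complete.*
2. *Otherwise, if some template has a latch, it is PSPACE-complete.*
3. *Otherwise, if some template has a conflict, it is NP-complete.*
4. *Otherwise, it is in P.*

*The lower bounds hold already for the existence of a valid policy. The applicable case is decidable from automata for the templates.*

A policy has $N$ *memory states* if its choices depend only on the current state and on an $N$-valued variable, which it may update at random after each transition.

**Theorem 2 (Memory).** *In cases 3 and 4, every instance with a valid policy has, for each $\epsilon>0$, an ε-optimal policy with $|S|^{O(1)}$ memory states. The bound depends on $\mathcal L$ but not on $m$ or ε. In cases 1 and 2, there are feasible instances with $m$ constraints and size polynomial in $m$ on which every valid policy needs $2^{\Omega(m)}$ memory states.*

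**Related models.** Path-Constrained MDPs (Teichteil-Königsbuch 2012) and multi-objective model checking (Etessami et al. 2008) allow arbitrary probability thresholds, which we do not treat. Wen and Topcu (2015) combine discounted reward with an almost-sure Rabin condition and obtain finite-memory ε-optimal strategies.

Several individual templates have been studied without rewards. Randour, Raskin, and Sankur (2017) proved that almost-sure multiple reachability is PSPACE-complete and needs exponential memory; see also Fijalkow and Horn (2010) for games. Our latch reduction and our recursion over components generalize their arguments. Alur and La Torre (2004) likewise derive space bounds from short paths. Request-response games are EXPTIME-complete (Chatterjee, Henzinger, and Horn 2011), and Streett conditions in MDPs are tractable (Chatterjee et al. 2019). Berthon, Guha, and Raskin (2020) and Graf, Lin, and Majumdar (2026) treat Boolean combinations of particular qualitative objectives.

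Bauland et al. (2011) classify LTL model checking on non-probabilistic systems by the operators allowed. Our viewpoint is instead that of Schaefer (1978): the forms of the constraints are fixed and their number is not. To our knowledge, no such classification was known for path constraints in MDPs.

We also borrow three tools. Uniform randomization inside ECs comes from Chatterjee, de Alfaro, and Henzinger (2004). Closure of a winning condition under mixing appears in Zielonka (1998) and Kopczyński (2006). Cutting words into blocks and windows is standard in algebraic automata theory (Straubing 1994).

## Example Templates

| Templates | Pattern | Complexity |
|---|---|---|
| $\mathsf Ga$, $\mathsf{GF}a$, $\mathsf{FG}a$, $\mathsf{GF}a\to\mathsf{GF}b$, $\mathsf G(a\to\mathsf Xb)$, $\mathsf G(a\to a\,\mathsf U\,b)$ | none | in P |
| $\mathsf{FG}a\vee\mathsf{FG}b$ | conflict | NP-complete |
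| $\mathsf Fa$, $a\,\mathsf U\,b$, $\neg(a\,\mathsf U\,b)$ | latch | PSPACE-complete |
| $\mathsf G(a\to\mathsf Fb)$ | toggle | EXPTIME-complete |
| $\mathsf{FG}(a\to\mathsf X(\neg a\,\mathsf U\,b))$ | alternator | EXPTIME-complete |

Each template in the first row forbids certain two-letter factors and imposes a union-closed condition on the set of recurring letters. A nonempty residual then depends only on the last letter. Appending the idle word makes the last letters agree, which excludes latches and toggles. After this padding, the two-letter factors and recurring letters of $u\,\sigma[x,y]$ depend only on which bits occur and recur in $\sigma$. This excludes alternators and, by union closure, conflicts.

The second row depends only on the recurring letters, so it has no latch, toggle, or alternator. The letters $u=\{a,b\}$, $x=\{a\}$, $y=\{b\}$ form a conflict with idle word $\{a,b\}$.

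In the third row, one letter is neutral and the first other letter decides the outcome for good. This excludes toggles and alternators, while the residuals $L$ and $\Sigma^\omega$ give a latch. Hence the original SPC MDPs are PSPACE-complete.

For the last two rows, take $u=\emptyset$, $x=\{a\}$, $y=\{b\}$, with idle word $\emptyset$.

## Solutions of Template-Constrained MDPs

Statuses alone do not suffice for general templates, so we also record a bounded piece of the history.

Let $k$ bound the number of $\equiv$-classes of each template. Choose $d\geq 1$ such that, for each template, every word whose length is a positive multiple of $d$ is equivalent to a word of length $d$. We call words of length $d$ *blocks*. Such a $d$ exists because the set of classes of single letters has an idempotent power in the finite semigroup of sets of classes. Put $K=d(k+2)$. These constants depend only on $\mathcal L$.

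**Definition 4 (Augmented MDP).** *Let $h$ be a history, viewed as a sequence of states. If $|h|<2K$, its* context *is $h$ itself. Otherwise its context is* long *and consists of the first $K$ states, the last $K$ states, and $|h|\bmod d$. The* augmented state *of $h$ is its context together with the residuals $\ell_i(h)^{-1}L_i$, $1\le i\le m$. The augmented states of histories form an MDP $M^+$ with the actions, probabilities, and rewards of $M$.*

There are $N_c=O(|S|^{2K})$ contexts, but $M^+$ may be exponentially large. A walk from an augmented state $v$ *satisfies constraint $i$* if the labels of the states it enters spell a word in the $i$-th residual of $v$.

Let $W$ be the set of augmented states from which some policy satisfies all constraints with probability 1. The *pruned MDP* keeps the states of $W$ and the actions whose successors all lie in $W$. Let $V^*$ be its unconstrained optimal value. The first lemma adapts the pruning argument of Sprauel, Kolobov, and Teichteil-Königsbuch (2014).

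**Lemma 1 (Pruning).** *A valid policy exists iff the initial augmented state $v_0$ lies in $W$. In that case the supremum of the values of valid policies is $V^*(v_0)$. It is approached, as $\omega\to0$, by following an optimal policy of the pruned MDP and, with probability $\omega$ before each step, switching permanently to a valid policy.*

It remains to compute $W$ and $V^*$. The absence of each pattern removes one difficulty.

**Definition 5 (Good Components).** *An EC of $M^+$ is* $i$-good *if some infinite walk in it traverses each of its edges infinitely often and satisfies constraint $i$. It is* good *if it is $i$-good for every $i$, possibly through different walks.*

**Lemma 2 (No Alternator).** *Suppose no template has an alternator. In an $i$-good EC, choosing uniformly among its actions satisfies constraint $i$ with probability 1 from each of its states. Consequently, $W$ consists of the states from which the union $G$ of the good ECs can be reached with probability 1.*

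**Lemma 3 (No Conflict).** *If no template has a conflict, the union of two $i$-good ECs with a common state is $i$-good.*

**Lemma 4 (No Toggle).** *If no template has a toggle, every path of $M^+$ visits at most $N_c(1+mk)$ distinct states.*

Call an augmented state *viable* if there is a long context $\tau$ such that, for each $i$, some walk from that state satisfies constraint $i$ and passes through $\tau$ infinitely often.

**Lemma 5 (No Latch).** *Every state of $W$ is viable, and viability can be tested in polynomial time. If no template has a latch, $M^+$ has at most $N_c^2$ viable states.*

## Algorithms and Matching Lower Bounds

When all patterns are absent, the lemmas combine into the following procedure.

> **Algorithm 1: Planning in case 4**
>
> 1. Explore $M^+$ from $v_0$, expanding only viable states. Let $Y$ be the viable states found. Treat every other state as a losing sink.
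> 2. Let $Z$ be the set of state-action pairs of $Y$ whose successors all lie in $Y$.
> 3. While, for some $i$, a pair of $Z$ lies in no $i$-good EC contained in $Z$, delete that pair.
> 4. Compute the states from which the states of $Z$ can be reached with probability 1. If $v_0$ is not among them, report infeasibility.
> 5. Prune to these states, solve the resulting discounted MDP, and return its value and the policy of Lemma 1.

With conflicts, step 3 is replaced by a guess. With latches, the augmented MDP is explored recursively and never stored.

**Theorem 3 (Upper Bounds).** $\mathrm{PLAN}(\mathcal L)$ *is*

- *(a) always in EXPTIME;*
- *(b) in PSPACE if no template has a toggle or an alternator;*
- *(c) in NP if no template has a latch or an alternator;*
- *(d) in P, by Algorithm 1, if no template has a latch, an alternator, or a conflict.*

Conversely, each pattern lets many copies of a single template store and check information.

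**Theorem 4 (Lower Bounds).** *For a single template $L$, deciding whether a valid policy exists is NP-hard if $L$ has a conflict, PSPACE-hard if it has a latch, and EXPTIME-hard if it has a toggle or an alternator.*

All proofs are given after the conclusion.

## Conclusion

We have determined the complexity of discounted planning under every fixed finite set of saturated ω-regular constraint templates. Four patterns account for all of the difficulty, and they can be checked one template at a time before any MDP is built. The degree of our polynomial bounds depends on the templates. Finding the best degree, and extending the classification to adversarial or partially observable environments, are natural next steps.

## Complementary Proofs

### Cutting Histories into Patient Words

**Lemma 6.** *Fix a constraint $(L,\ell)$ and a long context $c$.*

*(i) There are words $p,z$ with $|pz|\le K$ and a block $e$ such that $p$ waits on $e$ and, for every history $h$ with context $c$, we have $\ell(h)=uz$, where $u$ ends with $p$ and $d$ divides $|u|$.*

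*(ii) Suppose $h$, $h\alpha$, and $h\beta$ have context $c$, and $|\alpha|,|\beta|\ge K$. Define $x,y$ by $z\ell(\alpha)=xz$ and $z\ell(\beta)=yz$. Then $u,x,y$ are equivalent to a patient triple of blocks, and $\ell(h\,\sigma[\alpha,\beta])=u\,\sigma[x,y]$ for all $\sigma$.*

*Proof.* Divide $\ell(h)$ into blocks from its beginning. Its last $K$ letters contain $k+1$ consecutive complete blocks, whose positions and contents are determined by $c$. Among the $k+1$ prefixes of this word that consist of whole blocks, two are equivalent, say $p\equiv pt$. Let $e$ be a block equivalent to $t$, and let $z$ be the part of $\ell(h)$ after $p$. This proves (i).

For (ii), the lengths of $\alpha$ and $\beta$ are divisible by $d$, and their labels end with $pz$. So $x$ and $y$ are well defined, have lengths divisible by $d$, and end with $p$. Every word ending with $p$ waits on $e$. The final identity follows by moving $z$ to the right repeatedly. ∎

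We call the end of $u$ the *cut point* of $h$. Replacing words by equivalent blocks affects none of the conditions in Definition 3, so we do this without comment.

### Proof of Lemma 1

Condition a valid policy on any history of positive probability. The result satisfies the residual constraints with probability 1. So a valid policy uses only states and actions of the pruned MDP, and its value is at most $V^*(v_0)$. The same observation shows that every state of $W$ keeps an action.

The switching policy stays in $W$ and switches with probability 1, so it is valid. It has switched by step $t$ with probability at most $(t+1)\omega$. If $\Delta$ is the range of $R$, its loss is at most
$$\sum_{t\ge0}\gamma^t(t+1)\omega\Delta=\frac{\omega\Delta}{(1-\gamma)^2}.\qquad∎$$

### Proof of Lemma 2

Let $E$ be $i$-good. Its states lie on cycles, so their contexts are long. Call a closed walk $\delta$ *accepted* if $\delta^\omega$ satisfies constraint $i$. Since residuals are part of the state, powers and rotations of accepted walks are accepted.

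*Step 1: every finite walk $\rho$ in $E$ occurs in an accepted closed walk that contains all edges of $E$.*

The walks witnessing that $E$ is $i$-good form a nonempty ω-regular set. The period of an ultimately periodic one proves the claim for single edges.

Now suppose $\delta$ works for $\rho$, and let $t$ be an edge leaving the last state $v$ of $\rho$. Inside $\delta^\omega$, choose a segment $\alpha$ that begins with $t$, ends with $\rho$, contains all edges, and has length at least $K$. Let $\beta$ be a segment directly following it, of length at least $K$, such that $|\delta|$ divides $|\alpha\beta|$. Both are closed walks at $v$, and $\alpha\beta$ is accepted.

Apply Lemma 6 to a history leading to $v$. The resulting triple has $u(xy)^\omega\in L_i$ and is not an alternator. Hence $\sigma[\alpha,\beta]$ satisfies constraint $i$ for some $\sigma$ containing $001$ infinitely often.

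Such sequences form an ω-regular set, so we may take $\sigma=\sigma_1\sigma_2^\omega$ with $001$ a factor of $\sigma_2$. The walk $\sigma_1[\alpha,\beta]$ returns to $v$, so $\sigma_2[\alpha,\beta]$ is accepted. It contains $\alpha\alpha$, and therefore contains $\rho t$ and all edges.

*Step 2: the uniform policy succeeds.*

Take a deterministic parity automaton for $L_i$. Form its product with the graph of $E$, keeping the pairs $(v,r)$ in which the language of the automaton state $r$ is the $i$-th residual of $v$.

Fix a state $v$ of $E$. There is a single walk $\rho$ from $v$ that, from every pair $(v,r)$, enters a bottom strongly connected component of the product and visits all of it. To build $\rho$, consider these pairs one at a time and extend the walk as needed for each.

By Step 1, some accepted closed walk $\delta$ contains $\rho$. The run on $\delta^\omega$ is accepting. Since it follows $\rho$ infinitely often, its recurring vertices form a whole bottom component $B$. Thus $B$ meets the parity condition.

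Started in $B$, the uniform policy visits exactly the vertices of $B$ infinitely often, with probability 1. Because $E$ is strongly connected and $B$ is closed, $B$ contains a pair $(v',r')$ for every state $v'$ of $E$. The language of $r'$ is the residual of $v'$, which proves the first assertion.

*Step 3: the set $W$.*

If $G$ can be reached with probability 1, reach it and then play uniformly in a good EC. Conversely, under a valid policy almost every path satisfies all constraints, eventually stays in an EC, and traverses all its edges infinitely often. Such a path shows that this EC is good. ∎

### Proof of Lemma 3

Let $v$ be a common state. As at the start of Step 1, each of the two ECs has an accepted closed walk containing all its edges. Taking rotations and powers, we obtain such walks $\alpha,\beta$ at $v$, both of length at least $K$.

The triple of Lemma 6 has $ux^\omega,uy^\omega\in L_i$ and is not a conflict. So some $\sigma[\alpha,\beta]$ that uses both walks infinitely often satisfies constraint $i$. It traverses every edge of the union infinitely often. ∎

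### Proof of Lemma 4

Fix a path, a long context $c$, and a constraint $(L,\ell)$. Suppose that at three visits to $c$ the residual is $q$, then $q'\neq q$, then $q$ again. Let $h_0$ be the history at the first visit, and let $\alpha,\beta$ be the two segments between the visits. Replacing them by $(\alpha\beta)^K\alpha$ and $(\beta\alpha)^K\beta$, we may assume that both have length at least $K$.

Apply Lemma 6 to $h=h_0\alpha\beta$. The words $u$ and $uxy$ arise from $\ell(h_0)$ and $\ell(h)$ by appending the same word, namely $\ell(\alpha\beta)$ without its last $|z|$ letters. Since $h_0$ and $h$ have the same residual, $u^{-1}L=(uxy)^{-1}L$.

On the other hand, $(uz)^{-1}L=q$ and $(uxz)^{-1}L=q'$, so $u^{-1}L\ne(ux)^{-1}L$. This is a toggle, a contradiction.

Along the visits to $c$, therefore, no residual returns to a value it has left. Each residual takes at most $k$ values, so at most $1+mk$ tuples occur with $c$. A context that is not long occurs at most once. ∎

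### Proof of Lemma 5

From a state of $W$, some walk satisfies all constraints. It passes through some long context infinitely often, so the state is viable. For given $\tau$ and $i$, the viability condition is a generalized Büchi emptiness test on the product of the graph of contexts with a fixed automaton. This takes polynomial time.

A context that is not long determines the augmented state. For long contexts, it suffices to show that the context $c$ and the witness $\tau$ together determine all residuals.

Let $h_0,h_1$ have context $c$. Suppose both extend to paths that satisfy $(L,\ell)$ and pass through $\tau$ infinitely often. We factor the labels of these two paths.

- The pigeonhole argument of Lemma 6, applied to the common first $K$ letters, gives a common prefix $u$ that consists of whole blocks and waits on a block.
- Let $x_b$ run from the end of $u$ to the cut point of $h_b$. Since $|h_b|\ge2K$, both $x_0$ and $x_1$ end with the word $p$ of $c$. So they wait on a common block.
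- Cut the rest of each label at the cut points of infinitely many, widely spaced visits to $\tau$. All pieces end with the word $p$ of $\tau$, so they wait on a common block. By Ramsey's theorem, consecutive pieces can be merged so that all but the first are equivalent. Call the first $t_b$ and the second $y_b$.

All these words have lengths divisible by $d$, and $ux_bt_by_b^\omega\in L$ for $b=0,1$. Since there is no latch, $(ux_0)^{-1}L=(ux_1)^{-1}L$. Appending the word $z$ of $c$ shows that $h_0$ and $h_1$ have the same residual. ∎

### Proof of Theorem 3

By Lemma 1, we must decide whether $v_0\in W$ and $V^*(v_0)>\theta$.

**(a)** The product of $M$ with deterministic parity automata for the constraints has exponential size. Its states determine the residuals, so the proof of Lemma 1 applies to it unchanged. The set $W$ is the almost-sure region of a conjunction of parity conditions. Computing it and solving the pruned MDP take time polynomial in the product.

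In the remaining parts, note that whether an explicitly given EC is $i$-good is again a polynomial-time generalized Büchi emptiness test.

**(b)** By Lemma 4, every strongly connected component of $M^+$ has polynomial size, and every path meets polynomially many components. We give a recursive procedure that, on input $v$, decides whether $v\in W$. If so, it also returns any requested bit of the numerator or denominator of a fraction equal to $V^*(v)$.

First find the component $C$ of $v$ by reachability tests, which take polynomial space. Enumerate the sets of pairs in $C$ to find $G\cap C$. Recursive calls determine which of the polynomially many successors outside $C$ lie in $W$.

By Lemma 2, a state of $C$ is in $W$ iff it can reach $(G\cap C)\cup(W\setminus C)$ with probability 1. Indeed, a valid policy either leaves $C$ through $W$ or ends in a good EC inside $C$. This is a reachability problem of polynomial size.

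Next, let $v_1,\dots,v_j$ be the successors of $C$ in $W\setminus C$. Fix a deterministic Markovian choice of unpruned actions on $C\cap W$, followed by optimal play outside $C$. Its value at $v$ has the form
$$\lambda_0+\lambda_1V^*(v_1)+\dots+\lambda_jV^*(v_j),$$
where the coefficients are computable in polynomial time from a linear system. The largest of these numbers is $V^*(v)$. Enumerate the choices and return the first maximal number, written over a common denominator without cancellation.

If the deeper calls return fractions of at most $B$ bits, the result has at most $P\cdot(B+1)$ bits, where $P$ is a fixed polynomial in the input size. The recursion has polynomial depth, so all fractions have $2^{\mathrm{poly}}$ bits.

Iterated sums, iterated products, and comparisons of integers are computable in logarithmic space (Hesse, Allender, and Barrington 2002). Each level therefore needs only polynomial space, recomputing the bits of its operands on demand. The total space is polynomial.

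**(c)** By Lemma 5, the set $Y$ of Algorithm 1 is computable in polynomial time. A valid policy from a state of $Y$ stays in $W$ and hence in $Y$. So restricting to $Y$ changes neither $W\cap Y$ nor the values on it.

Guess at most one EC inside $Y$ for each state of $Y$, and verify that the guessed ECs are good. Let $W'$ be the set of states that can reach their union with probability 1 within $Y$. Accept if $v_0\in W'$ and the MDP pruned to $W'$ has value above $\theta$. By Lemma 2, $W'\subseteq W\cap Y$ for every guess, with equality for some guess. The test is therefore sound and complete.

**(d)** We first show that step 3 runs in polynomial time. Form the product of $Z$ with the parity automaton for $L_i$, as in Step 2 of Lemma 2. A pair lies in an $i$-good EC contained in $Z$ iff it lies in the projection of an EC of this product that meets the parity condition. For one direction, use the component $B$ from Step 2. For the other, project a walk that traverses all edges of the product EC infinitely often. The union of the ECs meeting a parity condition is found by one maximal-EC computation per priority.

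No pair of a good EC inside $Y$ is ever deleted. At termination, every pair of $Z$ lies in a maximal EC $E$ of $Z$. For each $i$, the pairs of $E$ are covered by $i$-good ECs, which lie inside $E$ by maximality. As $E$ is strongly connected, these can be merged one at a time through common states. By Lemma 3, $E$ is $i$-good.

Thus the states of $Z$ are exactly those of the good ECs inside $Y$. By Lemma 2, step 4 computes $W\cap Y$, and Lemma 1 justifies step 5. ∎

### Proof of Theorem 4

Let $n$ be the common length of the words in the pattern. We describe each MDP as a program with polynomially many locations, advancing in *rounds* of $n$ steps. In a round, each constraint reads one word of length $n$. Unless stated otherwise, it reads its current idle word. Branching, by the controller or by chance, occurs between rounds.

An MDP state consists of the location and the position within the round. It determines the letter read by every constraint, which defines the labelings. Reading a fixed ultimately periodic word costs a constant factor in locations. Inserting finitely many idle words after each word that waits on them changes neither residuals nor membership in $L$. All rewards are zero.

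**Conflict.** Given a CNF formula, add the clause $\xi\vee\neg\xi$ for every variable $\xi$, and create one constraint per variable. All constraints first read $u$. The program then cycles through the clauses forever. At each clause the controller picks a literal. The constraint of its variable reads $x$ if the literal is positive and $y$ otherwise.

If the formula is satisfiable, always picking true literals makes each constraint read $ux^\omega$ or $uy^\omega$, up to idle words.

Conversely, take a path satisfying all constraints. By the definition of a conflict, exactly one literal of each variable is picked infinitely often. Making these literals true satisfies every clause.

**Latch.** Let $e,f,g$ be the idle words of the three patient sets. The two residuals differ on an ultimately periodic word $w$. By symmetry, assume $ux_1w\in L$ and $ux_0w\notin L$.

Given a quantified Boolean formula with a CNF matrix, create one constraint per literal. The program proceeds as follows.

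1. All constraints read $u$ and then idle on $e$.
2. The variables receive values in order, from the controller if existential and from a fair coin if universal. The constraint of the true literal reads $x_1$ and that of the false literal reads $x_0$. Both then idle on $f$.
3. Chance picks a clause uniformly, and the controller picks a literal in it. From then on, that literal's constraint reads $w$.
4. Meanwhile, each other constraint in turn reads $t_0$ or $t_1$, as the controller chooses, and then idles on $g$. After that, these constraints take turns forever, each reading $y_0$ or $y_1$ as the controller chooses.

If the formula is true, the controller can satisfy the matrix and pick a true literal, whose constraint reads $ux_1w$. It completes every other constraint to $ux_bt_by_b^\omega$ for the appropriate $b$.

If the formula is false, then under any policy a falsified clause is picked with positive probability. The tested constraint then reads $ux_0w\notin L$.

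**A common simulation for toggles and alternators.** Take an alternating polynomial-space Turing machine whose branches all halt, with two transitions per non-halting state and symbol. Acceptance by such machines is EXPTIME-complete (Chandra, Kozen, and Stockmeyer 1981).

Create one constraint, called a *register*, for each pair of a cell and a tape symbol, plus one spare register. Each construction below names an *on-word* and an *off-word*. A register is *on* if the last of these that it read was the on-word, and *off* otherwise.

An *attempt* starts with all registers off and switches on those describing the initial tape. The location stores the control state and the head position. A step of the machine is simulated as follows.

1. The controller picks a symbol and *claims* the register of that symbol and the current cell.
2. A fair coin either *interrupts* the attempt or makes the claimed register read the off-word.
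3. If there was no interrupt, a transition for the claimed symbol is chosen, by the controller in an existential state and by a fair coin in a universal one. The register of the written symbol reads the on-word, and the location is updated. Moves off the tape are ignored.

An accepting state interrupts the attempt. A rejecting state claims the spare register, tosses the coin of item 2, and then interrupts in any case.

A claim is *false* if the claimed register is off. Until the first false claim, the simulation is faithful and every register reads on-words and off-words alternately. This gives two facts.

- **(Yes)** If the machine accepts, the controller can avoid false claims, and the attempt is then interrupted within bounded time.
- **(No)** If it rejects, there is $\eta>0$ such that, whatever the policy and the past, an attempt reaches a false claim with probability at least $\eta$.

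For (No), let $H$ bound the running time. With probability at least $4^{-H}$, the coins avoid interrupts and follow a winning strategy of the universal player until a false claim occurs. One occurs at the latest in a rejecting state.

**Toggle.** Choose an ultimately periodic word $w$ that lies in exactly one of $u^{-1}L$ and $(ux)^{-1}L$. Call that residual *high* and the other *low*. One of $x,y$ leads from low to high; it is the on-word. The other leads from high to low; it is the off-word.

All registers first read whichever of $u$ and $ux$ has the low residual. A single attempt follows. At the interrupt, the register whose claim was interrupted, if there is one, is frozen. Each other register in turn reads the on-word or idles, as the controller chooses. Then all registers read $w$.

Until the first false claim, a register is high exactly when it is on. In case (Yes), any frozen register is therefore high, and the controller raises all the others. Every constraint holds.

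In case (No), with positive probability the first false claim is interrupted. The frozen register is then low, and its constraint fails.

**Alternator.** Let $x$ be the off-word and $y$ the on-word. All registers first read $ux$, and an attempt begins. After each interrupt, each register in turn reads $x$ or idles, as the controller chooses. Then all registers read $y$, all read $x$, and a new attempt begins.

In case (Yes), the controller avoids false claims and, after each interrupt, sends $x$ to exactly the registers that are on. Every register reads $u(xy)^\omega$, up to idle words.

In case (No), consider any policy. Every attempt ends with probability 1, so every register reads $y$ infinitely often. Conditionally on the past, each attempt contains an uninterrupted false claim with probability at least $\eta/2$. So with probability 1 there are infinitely many such claims.

Each of them makes a register read $x$ twice with no $y$ in between. Some register therefore reads $u\,\sigma[x,y]$, up to idle words, with $001$ occurring infinitely often in $\sigma$. Its constraint fails, so no policy is valid. ∎

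### Proof of Theorem 1

Theorems 3 and 4 give the four cases. With zero rewards and $\theta=-1$, $\mathrm{PLAN}(\mathcal L)$ asks exactly for a valid policy.

For decidability, pad the words of a pattern with idle words from length $n$ to length $nd$, and replace them by equivalent blocks. Thus a template has a pattern iff it has one made of blocks. There are finitely many candidates, and each condition is a membership, emptiness, or equivalence test for ω-regular languages. ∎

### Proof of Theorem 2

In cases 3 and 4, use the switching policy of Lemma 1 with a small enough $\omega$. After the switch, follow a Markovian policy that reaches a good EC inside $Y$. Then play uniformly in a good EC chosen according to the state of arrival. The memory holds the current state of $Y$, one bit for the switch, and the state of arrival. This gives $O(|Y|^2)=|S|^{O(1)}$ memory states.

For a latch, apply its reduction to the true formula
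$$\forall\xi_1\cdots\xi_r\ \exists\xi_1'\cdots\xi_r'\ \bigwedge_j(\xi_j\leftrightarrow\xi'_j),$$
written in CNF. Insert an idle round after the universal choices, so that the MDP state there does not depend on them.

With fewer than $2^r$ memory states, two different assignments lead to the same memory state with positive probability. Some existential assignment then follows both with positive probability, and it is wrong for one of them. So the policy is not valid.

For a toggle or an alternator, use a machine that universally writes $r$ bits, reads them back, and accepts. Insert an idle round between writing and reading.

Suppose a policy with fewer than $2^r$ memory states starts an attempt in a memory state from which false claims have probability 0. Every string is written with positive probability, so two strings can lead to the same memory state at the idle round. The later claims have the same distribution in both cases. With positive probability they spell out a whole string, which cannot equal both. This is a contradiction.

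Hence false claims have positive probability from each of the finitely many starting configurations of an attempt. So (No) holds for this policy, and the proof of Theorem 4 shows that it is not valid.

All three families are feasible, have polynomial size, and use $m=\Theta(r)$ constraints. ∎
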